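# Convergence of Entropic Plans to an Irregular Brenier Map: The Sharp Rate $\varepsilon\sqrt{\ln(1/\varepsilon)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean square distance $\int|y-T(x)|^2d\gamma_\varepsilon$ between the entropic optimal plan $\gamma_\varepsilon$ and the Brenier map $T$. It is known to be $O(\varepsilon)$ for Lipschitz maps and for a fixed target with finitely many atoms. We prove that, for a log-concave source, it is $O(\varepsilon\sqrt{\ln(1/\varepsilon)})$ uniformly over all targets supported in a ball. In every dimension $d\ge2$ this rate is attained when the source is uniform on a cube. The worst-case $L^2$ error of the entropic map is therefore of order $\varepsilon^{1/2}\ln^{1/4}(1/\varepsilon)$, and the same quantity bounds $W_2(\gamma_\varepsilon,\gamma_0)$. If the source density is only bounded above and below, the mean square distance can be as large as $\sqrt\varepsilon$. The upper bound comes from a trace inequality for the $\varepsilon$-derivative of the potential, proved by a martingale-type argument.

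## Nomenclature

| Symbol | Meaning |
|---|---|
| $B$ | Closed unit ball of $\mathbb R^d$ |
| $\Pi(\mu_0,\mu_1)$, $H$ | Set of couplings, relative entropy |
| $\gamma_\varepsilon$, $\gamma_\varepsilon^x$ | Entropic plan, and its conditional law given $x$ |
| $T$, $T_\varepsilon$ | Brenier map, and entropic map $T_\varepsilon(x)=\int y\,d\gamma^x_\varepsilon$ |
| $f_\varepsilon,g_\varepsilon$ | Entropic potentials; a dot denotes $\partial_\varepsilon$ |
| $\mathcal E_\varepsilon$ | Mean square distance between $y$ and $T(x)$, see (1) |
| $\mathsf s$ | Logistic function $\mathsf s(t)=1/(1+e^{-t})$ |

## 1 Introduction

Let $\mu_0,\mu_1$ be probability measures on $\mathbb R^d$ with finite second moments, the first one having a density. For $\varepsilon>0$, let $\gamma_\varepsilon$ solve
$$\min_{\gamma\in\Pi(\mu_0,\mu_1)}\int\tfrac12|x-y|^2d\gamma+\varepsilon H(\gamma\,|\,\mu_0\otimes\mu_1).$$
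As $\varepsilon\to0$, $\gamma_\varepsilon$ converges weakly to the optimal plan $\gamma_0$, which is carried by the graph of the Brenier map $T$ [1]. We are concerned with the size of
$$\mathcal E_\varepsilon(\mu_0,\mu_1):=\int|y-T(x)|^2\,d\gamma_\varepsilon(x,y).\tag{1}$$
This quantity dominates both $W_2^2(\gamma_\varepsilon,\gamma_0)$ and $\|T_\varepsilon-T\|^2_{L^2(\mu_0)}$.

Most known rates require $T$ to be regular. For Lipschitz $T$, Carlier, Pegon and Tamanini [4] obtained $O(\varepsilon\ln(1/\varepsilon))$. Malamut and Sylvestre [16] removed the logarithm by showing that the suboptimality of $\gamma_\varepsilon$ is of order $\varepsilon$. Under stronger smoothness there are faster rates for $T_\varepsilon$ [20], a first-order expansion [17], rates for the potentials [13] and uniform Hessian bounds [5]. For a finite target, $\|T_\varepsilon-T\|^2_{L^2}=O(\varepsilon)$ again holds, with a constant depending on the atoms [9, 19].

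Estimates that are uniform in the target are familiar in the stability theory of Brenier maps [10, 21]. For (1), the only such estimate we know is $O(\sqrt{\varepsilon\ln(1/\varepsilon)})$, for a bounded, compactly supported source density. It follows by combining [4] with the bound of [3] on the near-singular set of a convex function.

Our starting point is the bound $\mathcal E_\varepsilon\le C\operatorname{Lip}(T)\,\varepsilon$ of [16, Theorem 3.7 and Lemma 3.8]. *What replaces $\operatorname{Lip}(T)$ when nothing is known about $T$?* One might expect a constant. Indeed, the rate $\varepsilon$ holds both for smooth and for piecewise constant maps, and the average conditional variance of $\gamma_\varepsilon$ is $O(\varepsilon)$ uniformly in the target, by (2) below. We show that the answer is $\sqrt{\ln(1/\varepsilon)}$.

### 1.1 Main results

The first result assumes only that the target is bounded. Its proof occupies Sections 2 to 4.

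**Theorem (Theorem 4.2).** *Let $\mu_0$ have a log-concave density. There is $C=C(\mu_0)$ such that, for every $\mu_1\in\mathcal P(B)$ and every $\varepsilon\le1/2$,*
$$\mathcal E_\varepsilon(\mu_0,\mu_1)\le C\varepsilon\sqrt{\ln(1/\varepsilon)}.$$

If $\mu_1$ also has finite entropy, the lower bound of [16, Theorem 3.9] then gives, for small $\varepsilon$,
$$c\,\varepsilon^{1/2}\le W_2(\gamma_\varepsilon,\gamma_0)\le C\varepsilon^{1/2}\ln^{1/4}(1/\varepsilon),$$
even when $T$ is discontinuous. The second result, proved in Section 5.1, shows that the bound on $\mathcal E_\varepsilon$ cannot be improved.

**Theorem (Theorem 5.1).** *Let $d\ge2$ and let $\mu_0$ be uniform on $[0,1]^d$. As $\varepsilon\to0$,*
$$\sup_{\mu_1\in\mathcal P(B)}\mathcal E_\varepsilon=\Theta\big(\varepsilon\sqrt{\ln(1/\varepsilon)}\big),\qquad\sup_{\mu_1\in\mathcal P(B)}\|T_\varepsilon-T\|_{L^2(\mu_0)}=\Theta\big(\varepsilon^{1/2}\ln^{1/4}(1/\varepsilon)\big).$$

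In stability estimates such as [10], two-sided bounds on the source density suffice. Section 5.2 shows that they do not suffice here.

**Theorem (Theorem 5.2).** *For every small $\varepsilon$ there are a source on $[0,1]^2$ with density in $[1/2,3/2]$ and a target in $\mathcal P(B)$ such that $\mathcal E_\varepsilon\ge c\sqrt\varepsilon$, where $c>0$ is universal.*

### 1.2 Definitions and assumptions

We use two sets of assumptions. The second describes a regular case from which the first is reached by approximation.

- **(H1)** $\mu_0=e^{-V}dx$ with $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex, and $\mu_1\in\mathcal P(B)$.
- **(H2)** In addition, $\mu_1$ has finite support $Y$, and $V$ is smooth with Hessian between two positive multiples of the identity. For some $M\ge1$, we have $V(x)\le M$ when $|x|\le2/M$, and $V(x)\ge|x|/M-M$ everywhere.

The plan $\gamma_\varepsilon$ is the unique coupling of the form
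$$d\gamma_\varepsilon=e^{(x\cdot y-f_\varepsilon(x)-g_\varepsilon(y))/\varepsilon}d\mu_0\,d\mu_1,\qquad f_\varepsilon(x)=\varepsilon\ln\int e^{(x\cdot y-g_\varepsilon(y))/\varepsilon}d\mu_1(y).$$
Under (H1), $f_\varepsilon$ is smooth, convex and $1$-Lipschitz. The law $\gamma^x_\varepsilon$ has mean $\nabla f_\varepsilon=T_\varepsilon$ and covariance $\varepsilon\nabla^2f_\varepsilon$. Hence
$$\mathcal E_\varepsilon=\|T_\varepsilon-T\|_{L^2(\mu_0)}^2+\varepsilon\int\Delta f_\varepsilon\,d\mu_0,\qquad0\le\int\Delta f_\varepsilon\,d\mu_0\le C(\mu_0).\tag{2}$$
The last bound is an integration by parts, since a log-concave density has bounded variation.

Under (H2), the inequality $V(z)\ge V(x)+\nabla V(x)\cdot(z-x)$ for $|z|\le2/M$ gives
$$2|\nabla V(x)|\le M\,x\cdot\nabla V(x)+2M^2.\tag{3}$$

## 2 The derivative of the potentials

In Sections 2 and 3 we assume (H2), take $\varepsilon\le1/2$, and omit the index $\varepsilon$. Constants $C$ depend only on $d$ and $M$. For functions on $Y$, integrals, norms and scalar products refer to $\mu_1$. All conditional laws of $x$ have Gaussian tails, which justifies the differentiations and integrations by parts below.

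The idea of differentiating in $\varepsilon$ and using log-concavity to control the linearized system is due to Delalande [9]. Covariance inequalities for the conditional laws of $\gamma_\varepsilon$ were used in [6].

### 2.1 The linearized system

Given $y$, the variable $x$ has the log-concave density $e^{-W_y}$, where
$$W_y(x)=V(x)+\frac{f(x)+g(y)-x\cdot y}{\varepsilon}.$$
We write $\mathbb E_y$, $\operatorname{Cov}_y$ and $\operatorname{Var}_y$ for moments under this law, and set
$$h(y)=\mathbb E_yW_y,\qquad D(x,y)=W_y(x)-h(y).$$
The concentration inequality of [11] for log-concave densities states that $\mathbb E_ye^{tD}\le e^{-dt}(1-t)^{-d}$ for $t<1$. In particular,
$$\mathbb E_ye^{|D|/2}\le C.\tag{4}$$

For $v:Y\to\mathbb R$ define
$$Pv(x)=\int v\,d\gamma^x,\qquad Kv(y)=\mathbb E_yPv,\qquad L=I-K.$$
The Markov matrix $K$ is self-adjoint and has positive entries. Thus the kernel of $L$ consists of the constants, and its range consists of the functions of mean zero.

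The derivative with respect to $g$ of the density of the second marginal is $-L/\varepsilon$. By the implicit function theorem, $f$ and $g$ are smooth in $\varepsilon$ under the normalization $\int(f+\varepsilon V)d\mu_0=0$. Put
$$a=\dot f+V,\qquad b=\dot g-h,$$
$$R:=-\varepsilon\partial_\varepsilon W_y=\frac{f+g-x\cdot y}{\varepsilon}-\dot f-\dot g=D-a-b.\tag{5}$$
The marginals do not depend on $\varepsilon$, so $R$ has zero conditional mean given $x$ and given $y$. It follows that $\|R\|_{L^2(\gamma)}\le\|D\|_{L^2(\gamma)}\le C$. Since $\int a\,d\mu_0=0$, it also follows that $\int b=0$.

For $r\in\mathbb R$ and $m\in\{1,2\}$, define
$$\mathcal B_rv(y)=\operatorname{Cov}_y(1_{D>r},Pv),\qquad\mathcal D_mv(y)=\operatorname{Cov}_y(D^m,Pv)=\int_{\mathbb R}mr^{m-1}\mathcal B_rv(y)\,dr.$$
These operators vanish on constants, and $|\mathcal B_rv|\le K|v|$.

**Lemma 2.1.** *For every $v$, $\langle b,Lv\rangle=-\int\mathcal D_1v$.*

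*Proof.* We have $\int R\,(v(y)-Pv(x))\,d\gamma=0$. The three terms of $R=D-a-b$ contribute $-\int\mathcal D_1v$, $0$ and $-\langle b,Lv\rangle$, respectively. ∎

### 2.2 A second-order estimate

The next lemma plays the role of the inequality $\|\nabla^2v\|_2\le\|\Delta v\|_2$. Its proof keeps the remainder in Hörmander's proof of the Brascamp–Lieb inequality, in the spirit of the dimensional refinements in [2].

**Lemma 2.2.** *We have $\|\mathcal B_rv\|_2\le Ce^{-|r|/4}\|Lv\|_2$. Consequently $\|\mathcal D_mv\|_2\le C\|Lv\|_2$ for $m=1,2$, and $\|b\|_2\le C$.*

*Proof.* Fix $y$, and let $\xi$ be a smooth vector field which is affine or compactly supported. The density $e^{-W_y}$ is constant on the boundary of $\{D\le r\}$. Applying the divergence theorem twice gives
$$\mathbb E_y\big[1_{D>r}(\xi\cdot\nabla W_y-\operatorname{div}\xi)\big]=\int_{\{D\le r\}}\operatorname{div}(e^{-W_y}\xi)\,dx=\mathbb E_y\big[e^{D-r}1_{D\le r}\operatorname{div}\xi\big].$$
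By Cauchy–Schwarz and (4),
$$\big|\mathbb E_y[1_{D>r}(\xi\cdot\nabla W_y-\operatorname{div}\xi)]\big|\le Ce^{-|r|/4}\big(\mathbb E_y(\operatorname{div}\xi)^2\big)^{1/2}.\tag{6}$$

Let $u=Pv$. For $z\in\mathbb R^d$ we have $z\cdot\nabla u(x)=\operatorname{Cov}_{\gamma^x}(v(y'),z\cdot y'/\varepsilon)$. Convexity of $V$ gives $z\cdot\nabla^2W_y\,z\ge\operatorname{Var}_{\gamma^x}(z\cdot y'/\varepsilon)$. Therefore
$$2z\cdot\nabla u-z\cdot\nabla^2W_y\,z\le\operatorname{Var}_{\gamma^x}v.$$
For $\psi\in C_c^\infty$, put $\mathcal A\psi=\nabla W_y\cdot\nabla\psi-\Delta\psi$. Integration by parts gives $\mathbb E_y[u\mathcal A\psi]=\mathbb E_y[\nabla u\cdot\nabla\psi]$ and Bochner's identity
$$\mathbb E_y(\mathcal A\psi)^2=\mathbb E_y|\nabla^2\psi|^2+\mathbb E_y[\nabla\psi\cdot\nabla^2W_y\nabla\psi].$$
Taking $z=\nabla\psi$ above, we obtain
$$\mathbb E_y|\nabla^2\psi|^2\le\mathbb E_y\operatorname{Var}_{\gamma^x}v-2\mathbb E_y[u\mathcal A\psi]+\mathbb E_y(\mathcal A\psi)^2.$$

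The functions $\mathcal A\psi$ are dense in the mean-zero subspace of $L^2(e^{-W_y})$ [7]. Let them tend to $u-\mathbb E_yu$ and apply (6) to $\xi=\nabla\psi$. This yields
$$|\mathcal B_rv(y)|^2\le Ce^{-|r|/2}\big(\mathbb E_y\operatorname{Var}_{\gamma^x}v-\operatorname{Var}_yu\big).$$
The integral of the bracket over $Y$ is $\|v\|_2^2-2\langle v,Kv\rangle+\|Kv\|_2^2=\|Lv\|_2^2$, which proves the first claim. The second follows by integrating in $r$. For the third, solve $Lv=b$ and use Lemma 2.1. ∎

### 2.3 An explicit solution

We shall integrate $|\dot f|$ against $\Delta f+|\nabla V|$. This weight concentrates near the jumps of $T$ and near the boundary of the source. It is dominated by a density whose potential for $L$ is explicit.

**Lemma 2.3.** *There are functions $G(y)$ and $S(x,y)$ such that, with $\sigma(y)=\mathbb E_yS$:*

1. *$1+\Delta f+|\nabla V|\le CS$;*
2. *$LG=\sigma-1$ and $\|\sigma\|_2\le C/\varepsilon$;*
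3. *$\|\mathcal D_mG+\operatorname{Cov}_y(D^m,S)\|_2\le C$ for $m=1,2$.*

*Proof.* Set $\xi=Mx-y$ and $m_0=Md+2M^2+1$. Define
$$m_0G=M\Big(\frac g\varepsilon-\dot g\Big)-\frac{|y|^2}{2\varepsilon},\qquad m_0S=\frac1{2\varepsilon}\int|y'-y|^2d\gamma^x(y')+\xi\cdot\nabla V+2M^2+1.$$
The first term of $m_0S$ lies between $\Delta f/2$ and $2/\varepsilon$. Together with (3), this proves item 1.

By (5),
$$m_0\big(G(y')-G(y)\big)=M\big(R(x,y')-R(x,y)\big)+\frac{\xi\cdot(y'-y)}\varepsilon-\frac{|y'-y|^2}{2\varepsilon}.$$
Integrate against $d\gamma^x(y')$ and use $(\nabla f-y)/\varepsilon=\nabla W_y-\nabla V$. We get
$$m_0\big(PG(x)-G(y)+S(x,y)-1\big)=(\xi\cdot\nabla W_y-\operatorname{div}\xi)-MR.\tag{7}$$
Applying $\mathbb E_y$ gives $LG=\sigma-1$. Moreover,
$$\mathbb E_y[\xi\cdot\nabla V]=Md-\varepsilon^{-1}\mathbb E_y[\xi\cdot(\nabla f-y)],$$
so $\sigma\le C(1+\mathbb E_y|x|)/\varepsilon$. This proves item 2.

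Finally, take the covariance of (7) with $D^m$. The first term on the right contributes $O(1)$, by (6) integrated in $r$. The second contributes at most $C(\mathbb E_yR^2)^{1/2}$, by (4). This proves item 3. ∎

## 3 A trace inequality

Our aim is the bound $\int|b|\sigma\le C\sqrt{\ln(1/\varepsilon)}$, and we first describe the argument. We flatten $\sigma$ by repeatedly halving its maximum, which takes essentially $\ln(1/\varepsilon)$ steps. Paying a constant for each step would give a full logarithm.

To do better, we carry the sign of $b$ along with the mass and average it at each step. The sizes $\beta_k$ of its successive changes are square summable, like martingale increments. A constant sign is handled by Lemma 2.3. A commutator estimate shows that step $k$ adds only $O(\beta_k)$, and Cauchy–Schwarz produces the square root.

### 3.1 Sweeping

We flatten by partial balayage, known on graphs as the divisible sandpile [14].

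**Lemma 3.1.** *Let $\rho\ge0$ on $Y$ and $\lambda\ge\int\rho$. There is $q\ge0$ such that $\rho'=\rho-Lq$ satisfies*
$$\min(\rho,\lambda)\le\rho'\le\lambda,\qquad\rho'=\lambda\ \text{ on }\{q>0\},\qquad\textstyle\int\rho'=\int\rho,\qquad\|\rho'\|_2\le\|\rho\|_2.$$

*Proof.* If $\lambda=\int\rho$, take any nonnegative solution of $Lq=\rho-\lambda$. Otherwise, $\frac12\langle q,Lq\rangle+\langle\lambda-\rho,q\rangle$ is coercive on $\{q\ge0\}$, and we take a minimizer. Its optimality conditions say that $\rho'\le\lambda$, with equality where $q>0$. Where $q=0$, we have $\rho'=\rho+Kq\ge\rho$. Mass is conserved, so
$$\langle\rho-\rho',\rho'\rangle=\langle\rho'-\rho,\lambda-\rho'\rangle\ge0.$$
This gives the last inequality. ∎

Following Ouyang, Spector and Stockdale [18], we use this obstacle problem in place of a Calderón–Zygmund decomposition.

**Lemma 3.2.** *For all $z:Y\to\mathbb C$, $r\in\mathbb R$ and $t>0$, we have $\mu_1(|\mathcal B_rz|>t)\le C\|Lz\|_1/t$.*

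*Proof.* We may assume that $z$ is real and $t>\|Lz\|_1$. Sweep the positive and negative parts of $Lz$ at level $t$, obtaining $q_\pm$ and $\rho'_\pm$. Then $z=q_+-q_-+z'$ with $Lz'=\rho'_+-\rho'_-$. Lemma 2.2 gives $\|\mathcal B_rz'\|_2^2\le Ct\|Lz\|_1$.

The set $\{q_++q_->0\}$ has measure at most $\|Lz\|_1/t$. Outside it, $|\mathcal B_rq_\pm|\le Kq_\pm\le\rho'_\pm$. The inequalities of Markov and Chebyshev finish the proof. ∎

### 3.2 A commutator estimate

**Lemma 3.3.** *Let $\rho,\rho_+$ be probability densities on $Y$ bounded by $2\lambda$. Suppose that $q\ge0$ and $\theta,\theta_+$ satisfy*
$$Lq=\rho_+-\rho,\qquad L(q\theta)=\rho_+\theta_+-\rho\theta.$$
*Set $\Gamma(y)=K[q(\theta-\theta(y))^2](y)$, $e=\Gamma+\rho_+(\theta_+-\theta)^2$ and $\beta^2=\int e$. Then, for every constant $t$,*
$$e=\rho_+(\theta_+-t)^2-\rho(\theta-t)^2-L[q(\theta-t)^2].\tag{8}$$
*Moreover, if $U\subset Y$ and $\lambda\mu_1(U)\le1$, then*
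$$\int_U|\mathcal D_1(q\theta)-\theta\mathcal D_1q|\le C\beta\,(\lambda\mu_1(U))^{1/4}.\tag{9}$$

*Proof.* The hypotheses give
$$L(q\theta)-\theta Lq=\rho_+(\theta_+-\theta).\tag{10}$$
Expanding $(\theta-t)^2$ around $\theta(y)$, we find
$$L[q(\theta-t)^2]=(\theta-t)^2(\rho_+-\rho)+2(\theta-t)\rho_+(\theta_+-\theta)-\Gamma,$$
which is (8).

If $\beta=0$, then $\Gamma=0$ and the commutator vanishes. Assume $\beta>0$, fix $r$, and put
$$\alpha=e^{-|r|/4},\qquad Z=\mathcal B_r(q\theta)-\theta\mathcal B_rq.$$
For $\eta\ge\beta$, let $\Phi(s)=\eta e^{is/\eta}$ and $z=q\Phi(\theta)$. Note that $|\Phi|=\eta$, $|\Phi'|=1$ and $|\Phi''|=1/\eta$. Expand $\Phi$ around $\theta(y)$. Using (10) and $|\mathcal B_rv|\le K|v|$, we obtain
$$Lz=\Phi(\theta)Lq+\Phi'(\theta)\rho_+(\theta_+-\theta)+E_1,$$
$$\mathcal B_rz=\Phi(\theta)\mathcal B_rq+\Phi'(\theta)Z+E_2,$$
with $|E_1|,|E_2|\le\Gamma/(2\eta)$.

The first two terms of $Lz$ have $L^2$ norm at most $C\eta\sqrt\lambda$. After subtracting means, we can therefore write $z=z_1+z_2$ with
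$$\|Lz_1\|_1\le\beta^2/\eta,\qquad\|Lz_2\|_2\le C\eta\sqrt\lambda.$$
Now $|Z|\le|\mathcal B_rz_1|+|E_2|+|\mathcal B_rz_2|+\eta|\mathcal B_rq|$. Lemmas 3.2 and 2.2 imply
$$\mu_1(|Z|>s)\le C\Big(\frac{\beta^2}{\eta s}+\frac{\alpha^2\eta^2\lambda}{s^2}\Big).$$
For $s\ge s_0:=\sqrt\alpha\,\beta\lambda$, the choice $\eta^3=\beta^2s/(\alpha^2\lambda)$ satisfies $\eta\ge\beta$. It gives
$$\mu_1(|Z|>s)\le C\lambda^{-1}(s_0/s)^{4/3}.$$
Use this bound for $s\ge s_0(\lambda\mu_1(U))^{-3/4}$, and the trivial bound $\mu_1(U)$ for smaller $s$. The result is
$$\int_U|Z|\le C\sqrt\alpha\,\beta\,(\lambda\mu_1(U))^{1/4}.$$
Integration in $r$ proves (9). ∎

### 3.3 Summing over scales

**Proposition 3.4.** *Under (H2), for $\varepsilon\le1/2$,*
$$\int|\dot f_\varepsilon|\,(\Delta f_\varepsilon+|\nabla V|)\,d\mu_0\le C\sqrt{\ln(1/\varepsilon)}.$$

*Proof.* **Step 1: the scales.** Let $G,S,\sigma$ be given by Lemma 2.3. Choose $n$ with $\max\sigma<2^n$ and set $\sigma_n=\sigma$. For $k=n-1,\dots,0$, sweep $\sigma_{k+1}$ at level $2^k$. This produces $q_k\ge0$ and positive probability densities $\sigma_k\le2^k$ with $Lq_k=\sigma_{k+1}-\sigma_k$.

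The sets $U_k=\{\sigma_k=2^k\}$ satisfy $Y=U_0\supset\dots\supset U_n=\emptyset$, and $q_k$ vanishes outside $U_k$. Put $G_k=\sum_{l<k}q_l$. Then $LG_k=\sigma_k-1$, and $G_n-G$ is constant.

With $s_k=2^{-k}\|\sigma_k\|_2^2$, we have
$$2^k\mu_1(U_k)\le s_k\le\min(1,2^{-k}\|\sigma\|_2^2).$$
Since $\|\sigma\|_2\le C/\varepsilon$,
$$1\le\mathcal N:=\sum_{k=0}^n\sqrt{s_k}\le C\ln(1/\varepsilon).\tag{11}$$

**Step 2: a weighted bound on $D$.** For $y\in U_j\setminus U_{j+1}$, define
$$\omega(y)=\mathbb E_y\Big[D^2\Big(S+\sum_{k>j}Pq_k\Big)\Big].$$
At such a point, $q_k(y)=0$ for $k>j$. Hence $\mathbb E_y[S+\sum_{k>j}Pq_k]=\sigma_{j+1}(y)$, and
$$\omega=(\mathbb E_yD^2)\,\sigma_{j+1}-\mathcal D_2G_{j+1}+\big(\mathcal D_2G+\operatorname{Cov}_y(D^2,S)\big).$$
By (4) and Lemmas 2.2 and 2.3,
$$\int\omega\le C+C\sum_j\mu_1(U_j)^{1/2}\|\sigma_{j+1}\|_2\le C\mathcal N.\tag{12}$$
Both $S$ and the $q_k$ are nonnegative, and $\int S\,d\gamma=1$. So Cauchy–Schwarz and item 3 of Lemma 2.3 give
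$$\int|D|S\,d\gamma\le C\sqrt{\mathcal N},\qquad\|\mathcal D_1G\|_1\le C\sqrt{\mathcal N}.\tag{13}$$

**Step 3: averaging the sign.** Set $\theta_n=\operatorname{sign}b$. For $k=n-1,\dots,0$, define $\theta_k$ by
$$\theta_k=\frac{\sigma_{k+1}\theta_{k+1}+K(q_k\theta_k)}{\sigma_{k+1}+Kq_k}.$$
The right side is a strict contraction of $[-1,1]^Y$, so there is a solution with $|\theta_k|\le1$. The equation is equivalent to
$$L(q_k\theta_k)=\sigma_{k+1}\theta_{k+1}-\sigma_k\theta_k.$$
Thus Lemma 3.3 applies with $\lambda=2^k$. Denote the corresponding quantities by $e_k$ and $\beta_k$. Integrating (8) with $t=0$ and summing gives
$$\sum_k\beta_k^2\le1.\tag{14}$$
The function $v=\sum_kq_k\theta_k$ solves $Lv=\sigma\theta_n-\theta_0$. By Lemmas 2.1 and 2.2,
$$\int|b|\sigma=\langle b,\theta_0\rangle+\langle b,Lv\rangle\le C+\|\mathcal D_1v\|_1.\tag{15}$$

**Step 4: the estimate of $\mathcal D_1v$.** Let $y\in U_j\setminus U_{j+1}$ and $t=\theta_j(y)$. Summation by parts gives, at $y$,
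$$\begin{aligned}\mathcal D_1v={}&t\,\mathcal D_1G+\sum_{k>j}\mathcal D_1[q_k(\theta_k-t)]\\&+\sum_{k\le j}\big(\mathcal D_1(q_k\theta_k)-\theta_k\mathcal D_1q_k\big)+\sum_{k<j}(\theta_k-\theta_{k+1})\,\mathcal D_1G_{k+1}.\end{aligned}$$
We show that each of the four terms has $L^1$ norm at most $C\sqrt{\mathcal N}$. For the first, this is (13).

For the second, sum (8) over $k>j$ at the point $y$, where these $q_k$ vanish:
$$\sum_{k>j}K[q_k(\theta_k-t)^2]\le\sum_{k>j}e_k+\sigma_{j+1}(\theta_{j+1}-\theta_j)^2\le\sum_ke_k.$$
By Cauchy–Schwarz, the second term is at most $\omega^{1/2}(\sum_ke_k)^{1/2}$ in absolute value. Now use (12) and (14).

In the third term, index $k$ occurs only on $U_k$. By (9), its norm is at most $C\sum_k\beta_ks_k^{1/4}\le C\sqrt{\mathcal N}$.

In the fourth term, index $k$ occurs only on $U_{k+1}$, where $\sigma_{k+1}=2^{k+1}$. Its norm is at most
$$\sum_k2^{-(k+1)/2}\beta_k\,\|\mathcal D_1G_{k+1}\|_2\le C\sum_k\beta_k\sqrt{s_{k+1}}\le C\sqrt{\mathcal N}.$$
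Thus (15) gives $\int|b|\sigma\le C\sqrt{\mathcal N}$.

**Step 5: return to $\dot f$.** Since $a(x)=\int(D-b)\,d\gamma^x$, item 1 of Lemma 2.3 and (13) yield
$$\int|a|(\Delta f+|\nabla V|)\,d\mu_0\le C\int(|D|+|b|)S\,d\gamma\le C\sqrt{\mathcal N}.$$
As $\dot f=a-V$, it remains to treat $V$. We have $|V|e^{-V}\le Ce^{-V/2}$. Two integrations by parts and (3) give
$$\int(\Delta f+|\nabla V|)e^{-V/2}dx\le C\int|\nabla V|e^{-V/2}dx\le C\int e^{-V/2}dx\le C.$$
We conclude with (11). ∎

## 4 The upper bound

Proposition 3.4 bounds the length of the curve $\varepsilon\mapsto f_\varepsilon$ in a weighted $L^1$ metric. Such a length controls the *square* of the $L^2$ distance between gradients. The following lemma is a one-dimensional form of Darvas' estimates for the metric $d_1$ on Kähler potentials [8].

Let $\phi$ be convex and $1$-Lipschitz on a compact interval $I$, and put $\phi^*(p)=\max_{t\in I}(tp-\phi(t))$. Extend $\phi$ with slope $-1$ to the left of $I$ and slope $1$ to its right. Then $d\phi'$ is a measure of mass $2$ on $I$. It is the image of Lebesgue measure on $[-1,1]$ under the map sending $p$ to the maximizer, which is unique for almost every $p$.

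**Lemma 4.1.** *For two such functions, $\int_I|\phi'-\psi'|^2\le4\int_{-1}^1|\phi^*-\psi^*|$.*

*Proof.* The convex envelope $\chi$ of $\min(\phi,\psi)$ on $I$ is $1$-Lipschitz, and $\chi^*=\max(\phi^*,\psi^*)$. Let $u=\phi-\chi\ge0$ and $\phi_s=\chi+su$. By the envelope theorem and an integration by parts,
$$-\frac d{ds}\int_{-1}^1\phi_s^*=\int u\,d\phi_s'=\int u\,d\phi'+(1-s)\int_I|u'|^2\ge(1-s)\int_I|u'|^2.$$
Hence $\int_I|\phi'-\chi'|^2\le2\int_{-1}^1(\chi^*-\phi^*)$. The same holds for $\psi$. Since $2\chi^*-\phi^*-\psi^*=|\phi^*-\psi^*|$, the triangle inequality finishes the proof. ∎

**Theorem 4.2.** *Under (H1), $\mathcal E_\varepsilon\le C(\mu_0)\,\varepsilon\sqrt{\ln(1/\varepsilon)}$ for all $\varepsilon\le1/2$.*

*Proof.* First assume (H2), and let $0<\delta<\varepsilon$. Fix a line parallel to a coordinate axis and a level $\tau>0$. Let $I$ be the interval of this line on which $e^{-V}\ge\tau$, and let $\phi_s$ be the restriction of $f_s$ to $I$. Lemma 4.1 and the envelope theorem give
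$$\int_I|\phi_\varepsilon'-\phi_\delta'|^2\le4\int_\delta^\varepsilon\Big(\int_I|\dot\phi_s|\phi_s''+2\sum_{\partial I}|\dot\phi_s|\Big)ds.$$
Integrate over $\tau$ and over the parallel lines, then sum over the axes. By the coarea formula and Proposition 3.4,
$$\|T_\varepsilon-T_\delta\|^2_{L^2(\mu_0)}\le C\int_\delta^\varepsilon\!\!\int|\dot f_s|(\Delta f_s+|\nabla V|)\,d\mu_0\,ds\le C\varepsilon\sqrt{\ln(1/\varepsilon)}.\tag{16}$$

Now assume (H1). Translating $\mu_0$ does not change $\mathcal E_\varepsilon$, so we may suppose that $0$ is interior to its support. Its density is then bounded below near $0$ and decays exponentially. Convolve it with the Gaussian of covariance $I/k$, multiply by $e^{-|x|^2/(2k)}$, and normalize. The resulting densities converge in $L^1$ and satisfy (H2) with a common $M$. Approximate $\mu_1$ weakly by finitely supported measures on $B$.

For a continuous cost on Euclidean spaces and a fixed regularization parameter, weak convergence of the marginals implies weak convergence of the entropic plans [12]. The entropic maps are bounded by $1$, so they converge weakly in $L^2(\mu_0)$. Thus (16) passes to the limit by lower semicontinuity.

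Finally, $\gamma_\delta\to\gamma_0$ implies that $T_\delta\to T$ weakly in $L^2(\mu_0)$. Let $\delta\to0$ in (16) and use (2). ∎

## 5 Lower bounds

In both examples $T$ has a jump of order one across a curve close to a line. We bound from below the *crossing mass*, that is, the $\gamma_\varepsilon$-mass of the pairs for which $y$ and $T(x)$ lie on different sides of this jump.

### 5.1 The uniform source

We build a grid on which $(f_\varepsilon-f_0)/\varepsilon$ solves a discrete Poisson equation with an adjustable source. We then choose this source so that the trace along the jump is a lacunary sum with about $\ln(1/\varepsilon)$ terms. The same mechanism gives the square-root growth of Bloch functions underlying Makarov's work [15].

**Theorem 5.1.** *Let $d\ge2$ and let $\mu_0$ be uniform on $[0,1]^d$. For every small $\varepsilon$ there is a finitely supported $\mu_1\in\mathcal P(B)$ with*
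$$\mathcal E_\varepsilon\ge\|T_\varepsilon-T\|_{L^2(\mu_0)}^2\ge c\,\varepsilon\sqrt{\ln(1/\varepsilon)}.$$
*Hence the suprema of both quantities over $\mathcal P(B)$ have exactly this order.*

*Proof.* The last sentence follows from Theorem 4.2. By (2), it suffices to bound $\mathcal E_\varepsilon$ from below. Taking targets in a coordinate plane reduces the problem to $d=2$.

**Step 1: construction.** Let $N=2^n$ be large, $\Lambda\in[N^{20},N^{21}]$, $J=\Lambda^{3/2}$ and $r=N^4/\Lambda$. We first use Lebesgue measure on $\Omega=[0,N]\times[-N,N]$ as the source, with regularization parameter $1$. All implicit constants are universal.

Divide $\Omega$ into the squares $Q_\alpha=[i-1,i]\times[j-1,j]$, where $\alpha=(i,j)$. Let $F(x)=\phi(x_1)+\psi(x_2)$ be piecewise affine and zero on $Q_{(1,0)}$. The slopes of $\phi$ and $\psi$ increase by $\Lambda$ at each integer, except that the slope of $\psi$ increases by $J$ at $0$. Let $F_\alpha$ be the affine function equal to $F$ on $Q_\alpha$.

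For parameters $\zeta_\alpha\in[1,2]$ chosen in Step 4, put
$$t_\alpha=x_2-j+\tfrac12,\qquad\ell_\alpha^\pm=F_\alpha\pm\zeta_\alpha t_\alpha,\qquad f_0=\max_{\alpha,\pm}\ell_\alpha^\pm.$$
The target is the image of the source under $\nabla f_0$, which is therefore the Brenier map. Its atoms $\nabla\ell_\alpha^\pm$ have norm at most $3J$. Given $x$, the entropic plan chooses among them with probabilities proportional to $\exp(\ell_\alpha^\pm(x)+c_\alpha^\pm)$, for some constants $c_\alpha^\pm$.

**Step 2: a rough bound.** Let $c_\alpha=\max(c_\alpha^+,c_\alpha^-)$. We claim that consecutive values in the sorted list of the $c_\alpha$ differ by at most $10N$.

Suppose otherwise, and let $\mathcal I$ be the set of indices above a larger gap. Put
$$\Psi=\max_{\alpha\in\mathcal I,\pm}\ell_\alpha^\pm-\max_{\alpha\notin\mathcal I,\pm}\ell_\alpha^\pm.$$
The atoms indexed by $\mathcal I$ have total mass $|\{\Psi>0\}|$. Since $|\ell_\alpha^+-\ell_\alpha^-|\le8N$ on $\Omega$, they receive conditional probability at least $1-e^{-N}$ on $\{\Psi>-1\}$.

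The function $\Psi$ is $6J$-Lipschitz. It is positive on the central part of some square and less than $-1$ on the central part of an adjacent square. So $|\{-1<\Psi<0\}|\ge c/J$. This exceeds $2N^2e^{-N}$, contradicting the marginal constraint.

After subtracting a common constant, we thus have $|c_\alpha|\le20N^3$.

**Step 3: the discrete equation.** Define
$$u_\alpha^0=\zeta_\alpha|t_\alpha|,\qquad u_\alpha^1=\ln\big(e^{c_\alpha^++\zeta_\alpha t_\alpha}+e^{c_\alpha^--\zeta_\alpha t_\alpha}\big),\qquad w_\alpha=u_\alpha^1-u_\alpha^0.$$
The functions $u_\alpha^0,u_\alpha^1$ are $2$-Lipschitz and of size $O(N^3)$ on $\Omega$. Let $\pi_\alpha^0$ be the indicator that $F_\alpha+u_\alpha^0$ is maximal. Let $\pi_\alpha^1$ be the probabilities proportional to $e^{F_\alpha+u_\alpha^1}$. The marginal constraint gives $\int\pi_\alpha^0=\int\pi_\alpha^1$.

At sup-norm distance at least $r$ from $Q_\alpha$, we have $F-F_\alpha\ge N^4$. There, $\pi_\alpha^0=0$ and $\pi_\alpha^1\le e^{-N^4/2}$. Computing the mass of the atom $\nabla\ell^+_\alpha$ with both plans therefore gives
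$$\int_{-1/2}^{1/2}\mathsf s(2\zeta_\alpha t+c_\alpha^+-c_\alpha^-)\,dt=\tfrac12+O(r).$$
Hence $c_\alpha^+-c_\alpha^-=O(r)$, and
$$w_\alpha=c_\alpha+\ln(1+e^{-2\zeta_\alpha|t_\alpha|})+O(r).$$
Up to $O(r)$, the function $w_\alpha$ equals $U_\alpha:=c_\alpha+\ln(1+e^{-\zeta_\alpha})$ on the horizontal sides of $Q_\alpha$. Up to the same error, its mean on the vertical sides is $U_\alpha+\tau_\alpha$, where $\tau_\alpha=\tau(\zeta_\alpha)$ and
$$\tau(\zeta)=\int_0^1\ln(1+e^{-\zeta s})\,ds-\ln(1+e^{-\zeta}).$$

Let $e$ be a common side of $Q_\alpha$ and $Q_\beta$, with slope jump $J_e\in\{\Lambda,J\}$. Let $\mathbf n$ be its unit normal pointing into $Q_\alpha$, and let $x\in e$ be farther than $r$ from the endpoints. On the segment $x+s\mathbf n$, $|s|\le r$, only $\alpha$ and $\beta$ have non-negligible weight, and $F_\alpha-F_\beta=J_es$. Both $\mathsf s(s+u)-1_{s>0}$ and $1_{s+u>0}-1_{s>0}$ are nondecreasing in $u$ and have integral $u$ over $\mathbb R$. Consequently,
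$$\int_{-r}^r(\pi_\alpha^1-\pi_\alpha^0)(x+s\mathbf n)\,ds=\frac{w_\alpha(x)-w_\beta(x)+O(r)}{J_e}.\tag{17}$$
The $r$-neighbourhoods of the corners have area $O(r^2)$. Summing over the interior sides of $Q_\alpha$ gives
$$\sum_eJ_e^{-1}\int_e(w_\alpha-w_\beta)=O(r^2).$$

Multiply by $\Lambda$. A side on $\{x_2=0\}$ then contributes $O(N^3\Lambda/J)=O(N^{-7})$. Thus, separately on the upper and lower $N\times N$ grids,
$$\Delta_1(U+\tau)+\Delta_2U=O(N^{-7}).\tag{18}$$
Here $\Delta_1,\Delta_2$ are the discrete second derivatives with Neumann boundary conditions. The spectral gap of $-\Delta_1-\Delta_2$ is at least $N^{-2}$. So on each grid, $U$ is uniformly within $O(N^{-4})$ of a solution of (18) with zero right side. Such a solution is unique up to a constant.

**Step 4: a lacunary trace.** The function $\tau$ is analytic and nonconstant. Hence $\tau([1,2])$ contains an interval $[\tau_0-\tau_1,\tau_0+\tau_1]$ with $\tau_1>0$. On the lower grid choose $\tau_\alpha=\tau_0$, so that $U$ is constant there up to $O(N^{-4})$.

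For $2\le m\le n$, let $I_m=\{2^{m-1}<j\le2^m\}$ and $\varphi_m(i)=\cos(\pi2^{-m}(i-\frac12))$. Then $-\Delta_1\varphi_m=\lambda_m\varphi_m$ with $\lambda_m=2-2\cos(\pi2^{-m})$. On the upper grid choose
$$\tau_{(i,j)}=\tau_0+\tau_1\sum_m1_{I_m}(j)\varphi_m(i).$$
This is admissible because the $I_m$ are disjoint. An exact solution is
$$-\tau_1\sum_mA_m(j)\varphi_m(i),\qquad\text{where }(\lambda_m-\Delta_2)A_m=\lambda_m1_{I_m}.$$

Define $\kappa_m>0$ by $2\cosh\kappa_m-2=\lambda_m$, and let $\chi_m(j)=\cosh(\kappa_m(N+\frac12-j))$. The function $(\lambda_m-\Delta_2)\chi_m$ is supported at $j=1$. Testing the equation for $A_m$ against $\chi_m$ gives
$$A_m(1)=\frac{\sum_{j\in I_m}\chi_m(j)}{\sum_{j=1}^N\chi_m(j)}\ge\tfrac14\kappa_m2^me^{-\kappa_m2^m}\ge c,$$
since $\kappa_m$ is comparable to $2^{-m}$.

Put $Z(i)=\sum_mA_m(1)\varphi_m(i)$. The average of $\cos(\pi k(i-\frac12)/N)$ over $1\le i\le N$ vanishes for integers $0<k<2N$. So the first four moments of $Z$ are those of $\sum_mA_m(1)\cos(2^{n-m}\vartheta)$, with $\vartheta$ uniform on $[0,\pi]$. For such lacunary sums, the $L^4$ norm is at most a universal constant times the $L^2$ norm [22, Chapter V]. Hölder's inequality gives $\sum_i|Z(i)|\ge cN\sqrt n$. As $Z$ has mean zero, subtracting a constant reduces this sum by at most a factor $2$. Therefore
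$$\sum_i|U_{(i,1)}-U_{(i,0)}|\ge cN\sqrt n.$$

**Step 5: conclusion.** The crossing mass between the upper and lower families of atoms is
$$\int_\Omega\Big|\sum_{\alpha=(i,j),\,j\ge1}(\pi_\alpha^1-\pi_\alpha^0)\Big|\,dx.$$
By (17), applied along $\{x_2=0\}$, it is at least $cN\sqrt n/J$.

Set $\varepsilon=1/(8NJ)$. Every small $\varepsilon$ arises in this way, with $n$ comparable to $\ln(1/\varepsilon)$. Map $\Omega$ onto $[0,1]^2$ by rescaling the coordinates, send each atom $z$ to $\varepsilon(Nz_1,2Nz_2)\in B$, and divide all masses by $2N^2$. Our two plans become $\gamma_0$ and $\gamma_\varepsilon$. The two families of atoms are now at distance at least $1/8$. Hence $\mathcal E_\varepsilon\ge c\sqrt n/(NJ)\ge c\,\varepsilon\sqrt n$. ∎

### 5.2 Sources that are not log-concave

An oscillating source density can bias all the interfaces in a row in the same direction. The errors then add up without cancellation.

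**Theorem 5.2.** *For every small $\varepsilon$ there are a source on $[0,1]^2$ with density in $[1/2,3/2]$ and a target in $\mathcal P(B)$ such that $\mathcal E_\varepsilon\ge c\sqrt\varepsilon$.*

*Proof.* Up to a fixed rescaling, we may work on $[0,1]\times[-1,1]$ with a target in $2B$. Write $\varepsilon=\eta/N^2$, where $N$ is a large multiple of $4$ and $\eta\in[\eta_0,2\eta_0]$ for a small universal $\eta_0$.

Let $\varrho$ be $1$-periodic, equal to $3/2$ on $(0,\frac12)$ and to $1/2$ on $(\frac12,1)$. The source has density $\frac12\varrho(\pm Nx_1)$ where $\pm x_2>0$. The target is uniform on the points $(i/N,\pm1)$, $1\le i\le N$. The Brenier map sends each half of the source to the corresponding row. We show that the crossing mass $\mathfrak m$ is at least $c/N$, and may assume $\mathfrak m\le\eta/(20N)$.

With $t=Nx_1$, the conditional probabilities of the atoms are proportional to
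$$\exp\Big(\frac{it-i(i-1)/2}{\eta}\pm\frac{x_2}\varepsilon+c_i^\pm\Big).$$
Let $p_i^\pm(t)$ be the probability that the index exceeds $i$, given $x$ and the row. For $1\le i<N$, the marginal constraint gives
$$\Big|\int_0^N(p_i^+-1_{t>i})\varrho\,dt\Big|\le2N\mathfrak m\le\eta/10.\tag{19}$$
The derivative of $\ln(p_i^+/(1-p_i^+))$ is at least $1/\eta$. If $t_i$ is the zero of this function, then $|p_i^+-1_{t>t_i}|\le e^{-|t-t_i|/\eta}$. By (19), $|t_i-i|\le1/4$.

Suppose that $c_{i+1}^+-c_i^+\le1/2$. Then $p_i^+\le\mathsf s((t-i)/\eta+\frac12)+p_{i+1}^+$, where $p_N^+=0$. Use this for $t\le i+\frac12$, and $p_i^+\le1$ for larger $t$. The integral in (19) is then at most
$$\eta\big(\tfrac12\ln(1+e^{1/2})-\tfrac32\ln(1+e^{-1/2})\big)+O(e^{-1/(4\eta)})<-\eta/5,$$
a contradiction. So $c_{i+1}^+-c_i^+>1/2$. By reflection, $c_{i+1}^--c_i^-<-1/2$.

It follows that either $c_i^+-c_i^-\ge N/4$ for all $i\ge3N/4$, or $c_i^+-c_i^-\le-N/4$ for all $i\le N/4$. We treat the first case; the second is symmetric. Take $x_1\ge7/8$ and $-N\varepsilon/8\le x_2<0$. Each upper atom of index greater than $3N/4$ is then at least as likely as the atom below it, and $p_{3N/4}^-(t)\ge1/2$. So the upper row has conditional probability at least $1/3$. Thus $\mathfrak m\ge cN\varepsilon\ge c'/N$, and $\mathcal E_\varepsilon\ge4\mathfrak m\ge c''\sqrt\varepsilon$. ∎

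**Remark 5.3.** The examples of this section depend on $\varepsilon$. They settle the uniform rate for $\mathcal E_\varepsilon$ and for the entropic map, but not the worst rate for a fixed target. They also give no lower bound on $W_2(\gamma_\varepsilon,\gamma_0)$, because a small displacement of a jump costs little in that distance. We do not know whether the factor $\ln^{1/4}(1/\varepsilon)$ is needed there.
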